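# Sharp community detection thresholds in Gaussian weighted multilayer networks with unknown inter-layer covariance

Claude

*Autonomous unpublished manuscript*

## Public summary

■ Find the optimal error exponent for a Gaussian multilayer block model whose blocks share an unknown inter-layer covariance up to scale. The number of communities is fixed, and the signal is at most of the order needed for exact recovery.

■ Show that, under the least favorable covariance, any number of layers on $n$ nodes carries the variance information of at most about $n^2/6$ independent layers.

■ Prove that affine invariant methods, including variational EM, can miss the exact recovery threshold when there are order $n^2$ layers.

**Abstract:** We study a network with $n$ nodes, $N=\binom n2$ edges and $L$ dependent layers. The weight vector of an edge between communities $k$ and $l$ has law $\mathcal N(\mu_{kl},\sigma_{kl}^2\Sigma)$, where all parameters are unknown and $\Sigma$ is any positive definite matrix. For a fixed number of communities with fixed proportions, and diverging signals at most of the exact recovery order, we determine the minimax error exponent and the sharp exact recovery threshold for every $L$. The exponent is the sum of a mean term and a variance term. The mean term deteriorates once $L$ is of order $n\log n$ on the exact recovery scale, and it vanishes when $L\ge N$. In the variance term, the layers count as $\frac N3\{1-(1-L/N)_+^3\}$ independent layers. For affine invariant estimators the optimal count is $L(1-L/N)_+$, so maximum likelihood and variational EM are not minimax in general. Our estimator begins with an exhaustive search. A polynomial-time version is optimal when $L$ is bounded, or when the block variances give a diverging separation between all communities.

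**Keywords:** weighted multilayer network; inter-layer dependence; exact recovery; minimax exponent; variational EM

**2020 Mathematics Subject Classification:** 05C80; 62H30; 62C20

## 1 Introduction

Weighted networks are often measured repeatedly on the same nodes, at different times or under different conditions. The resulting layers share their communities, but their noise is usually correlated in an unknown way. This raises two questions. How much can be learned about the communities when the dependence has to be estimated from the network itself? Does a likelihood method extract all of that information?

Liu, Zhang and Li [1] studied one Gaussian layer with block-specific means and variances. They established consistency of the variational parameter estimates, and recovery of the labels when the parameters are known. They proposed dependent weighted layers as a problem for future work.

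Sharp results are available for single layers [2–4], including for spectrally initialized variational EM in the stochastic block model [5]. For conditionally independent layers, minimax rates were obtained in Refs. [6, 7]. Lei, Zhang and Zhu [8] gave evidence of a gap between the statistical and computational thresholds in that setting. Dependence between binary layers has been modeled through Ising [9] and probit [10] distributions. We are not aware of a published sharp threshold for a growing number of layers with an unrestricted unknown covariance.

We obtain such a threshold for the model of Ref. [1] with a common inter-layer covariance $\Sigma$. The number of communities and their proportions are fixed, and the signal is at most of the exact recovery order (Assumption 1). To illustrate, take two equally likely communities. Let the weight vectors have law $\mathcal N(\mu,(1+v)\Sigma)$ within communities and $\mathcal N(-\mu,(1-v)\Sigma)$ between them. Put $s=\mu^{\mathrm T}\Sigma^{-1}\mu$ and $\gamma=L/N$. Uniformly over $(\mu,\Sigma)$ with the given $s$, exact recovery is possible above, and impossible below, the boundary

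$$\frac n2\,\frac{(1-\gamma)_+\,s^2}{s+\gamma}+\frac{nv^2}{4}\cdot\frac N3\{1-(1-\gamma)_+^3\}=\log n. \tag{1}$$

Likelihood methods are unchanged by an invertible mixing of the layers. We prove that this invariance replaces $\frac N3\{1-(1-\gamma)_+^3\}$ by the smaller number $L(1-\gamma)_+$.

Several ingredients have classical sources. The factor $(1-\gamma)s^2/(s+\gamma)$ is familiar from the error of Fisher's discriminant in high dimensions [11]. Its analogue without $1-\gamma$ governs the clustering of isotropic Gaussian mixtures [12], and Refs. [13, 14] treat mixtures with unknown covariances. The use of triangular transformations to improve on fully invariant procedures is due to James and Stein [15]; see also Ref. [16] for testing and Ref. [17] for separable covariance estimation. Refining a rough partition node by node follows Refs. [2, 18]. The new results here are the exponent for dependent layers, the prior that shows it cannot be improved, and the exact cost of invariance.

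Section 2 defines the model and the exponent. Section 3 describes the estimator, and Section 4 states the results. Section 5 works out two examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Multilayer weighted stochastic block model

Fix $K\ge2$ and a probability vector $\alpha$ with positive entries. The labels $g(1),\dots,g(n)$ are independent with law $\alpha$. A *block* is an unordered pair $b=\{k,l\}$ of communities, with $k=l$ allowed. Its limiting share of the edges is $w_b=\alpha_k^2$ if $k=l$, and $w_b=2\alpha_k\alpha_l$ otherwise. Write $W=\operatorname{diag}(w_b)$.

Given the labels, the $N=\binom n2$ weight vectors are independent, with

$$a_{ij}\sim\mathcal N\big(\mu_{g(i)g(j)},\ \sigma^2_{g(i)g(j)}\Sigma\big)\quad\text{in }\mathbb R^L. \tag{2}$$

The number of layers and the parameters may depend on $n$. The case $L=1$ is the model of Ref. [1]. We normalize $\sum_bw_b\sigma_b^2=1$ and define

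$$\bar\mu=\sum_bw_b\mu_b,\qquad S_{bb'}=(\mu_b-\bar\mu)^{\mathrm T}\Sigma^{-1}(\mu_{b'}-\bar\mu),\qquad v_b=\sigma_b^2-1 .$$

Let $\Theta(S,v)$ be the set of all parameters with given $S$ and $v$, assumed nonempty. Any two of its members are related by an invertible affine map applied to all the weight vectors. The loss is

$$\operatorname{mis}(\hat g,g)=\min_\pi\#\{i:\pi(\hat g(i))\ne g(i)\},$$

where $\pi$ ranges over the permutations of $[K]$. Exact recovery means that this loss is zero.

With $\gamma=L/N$, define the effective mean matrix and the effective number of layers by

$$S^*=(1-\gamma)_+\,S(S+\gamma W^{-1})^{-1}S,\qquad L^*=\frac N3\{1-(1-\gamma)_+^3\}.$$

Let $e_b$ denote the coordinate vector of block $b$. For $k\ne l$, put $d_m=e_{km}-e_{lm}$ and $\Lambda_{kl}=\sum_m\alpha_md_md_m^{\mathrm T}$. The error exponent is

$$J=\min_{k\ne l}J_{kl},\qquad J_{kl}=\frac n8\operatorname{tr}(S^*\Lambda_{kl})+\frac{nL^*}{16}\,v^{\mathrm T}\Lambda_{kl}v. \tag{3}$$

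We write $J^\circ$ for the same minimum with $L^*$ replaced by $L^\circ=L(1-\gamma)_+$.

## 3 Triangular score algorithm

The estimator compresses each weight vector to a bounded number of scores. It then performs one M-step and one E-step on the compressed network. Its inputs are $K$, a small constant $\varepsilon$ with $1/\varepsilon$ an integer, and a signal scale $h$. For exact recovery, $h=\log n$. Put

$$\rho=h/n,\qquad \tau=\rho+\sqrt{\rho\min(\gamma,1)}.$$

Take a training set of $M$ edges, with mean $\bar a$ and scatter matrix $V=\sum_e(a_e-\bar a)(a_e-\bar a)^{\mathrm T}$. Let $V_t$ be the leading $t\times t$ block of $V$, and pad $V_t^{-1}$ with zeros to size $L\times L$. With $u_t=1-t/M$, the *variance score* is

$$q(a)=\frac{(a-\bar a)^{\mathrm T}H(a-\bar a)}{\sqrt L},\qquad H=Mu_L^3V^{-1}+2\sum_{t<L}u_t^2V_t^{-1}. \tag{4}$$

This score depends on the order of the layers, and any fixed order can be used.

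For a labeling $c$, let $M_b$ be the number of training edges in its block $b$, and let $\bar a_b$ be their mean. The *mean scores* are

$$f_b(a)=\varphi_b^{\mathrm T}(a-\bar a),\qquad \varphi_b=MV^{-1}(\bar a_b-\bar a).$$

To compute an *initial labeling* of a network, assign each edge independently to a validation set with probability $\varepsilon$, and train on the other edges. Among labelings that give every community at least a fraction $\varepsilon$ of the nodes, maximize

$$Q(c)=\sum_b\hat w_b\left\{\frac{\langle f_b\rangle_b-\langle f_b\rangle}{\tau}+\frac{(\langle q\rangle_b-\langle q\rangle)^2}{\rho}\right\}. \tag{5}$$

Here $\langle\cdot\rangle$ averages over all validation edges, $\langle\cdot\rangle_b$ averages over those in block $b$ of $c$, and $\hat w_b$ is the fraction in that block.

**Algorithm 1: Community detection with dependent layers.**

**Require:** The weights, $K$, $h$ and $\varepsilon$.

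1. Keep the first $\min\{L,\lfloor(1-5\varepsilon)N\rfloor\}$ layers, and update $L$, $\gamma$ and $\tau$.
2. Compute an initial labeling $\hat c$ of the whole network. Divide the nodes into $1/\varepsilon$ fixed folds of nearly equal size. Perform Steps 3–5 for each fold $\mathcal F$.
3. Compute an initial labeling $c$ of the subnetwork outside $\mathcal F$. Train the scores for $c$ on all edges of that subnetwork. For $i\in\mathcal F$ and $j\notin\mathcal F$, set $\Phi_{ij}=\big((\tau+\gamma)^{-1/2}(f_b(a_{ij}))_b,\ q(a_{ij})\big)$.
4. Let $\hat\nu_{km}$ be the average of $\Phi_{ij}$ over the pairs with $\hat c(i)=k$ and $c(j)=m$. Let $\hat\Omega$ be the sample covariance of all the $\Phi_{ij}$.
5. For $i\in\mathcal F$, set
$$\hat g(i)=\arg\min_k\sum_{j\notin\mathcal F}(\Phi_{ij}-\hat\nu_{kc(j)})^{\mathrm T}(\hat\Omega+\varepsilon I)^{-1}(\Phi_{ij}-\hat\nu_{kc(j)}).$$

**Ensure:** $\hat g$, or a constant labeling if a step is undefined.

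For fixed $K$ and $\varepsilon$, the cost apart from maximizing (5) is $O(NL^2)$. That maximization is an exhaustive search. Proposition 2 gives conditions under which it can be avoided.

## 4 Theoretical results

All limits are taken as $n\to\infty$. We write "whp" for "with probability tending to one", and $\|\cdot\|$ for the operator norm.

**Assumption 1.** There are a constant $C_0$ and a sequence $h\to\infty$ with $h\le\log n$ such that $\|S\|\le C_0\tau$ and $\max_bv_b^2\le C_0\rho/\min(L,N)$.

Assumption 1 makes both terms in (3) at most of order $h$. With $h=\log n$, it plays the role of the logarithmic degree regime of Ref. [2]. It places no restriction on $L$, on the condition number of $\Sigma$, or on the rank of $S$.

### 4.1 Attainment of the error exponent

The scores are unchanged by invertible lower triangular affine maps. We may therefore analyze Algorithm 1 with $\Sigma=I$ and $\bar\mu=0$.

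**Lemma 1.** Suppose Assumption 1 holds, $\Sigma=I$, $\bar\mu=0$ and $L\le(1-5\varepsilon)N$. Condition on $g$ and on a training set of size $M\ge(1-3\varepsilon)N$ chosen independently of the weights. Put $\gamma_M=L/M$, $\bar\gamma=L/(M-L)$ and $\theta_b=E(\bar a_b-\bar a)$. Then whp, uniformly over labelings with $\min_bM_b\ge\varepsilon^2N/2$:

(a) $\|H\|=O(1)$, and both $\operatorname{tr}H$ and $\operatorname{tr}H^2$ equal $L(1-\gamma_M+\gamma_M^2/3)+o(L)$;

(b) $\varphi_b^{\mathrm T}\mu_{b'}=\theta_b^{\mathrm T}\mu_{b'}+o(\tau)$;

(c) $\varphi_b^{\mathrm T}\varphi_{b'}=\theta_b^{\mathrm T}\theta_{b'}+\bar\gamma\,(\mathbf 1\{b=b'\}M/M_b-1)+o(\tau+\gamma)$.

Part (a) explains the weights in (4). The variance score carries the information of $(\operatorname{tr}H)^2/\operatorname{tr}H^2$ independent layers, and this ratio is close to $L^*$.

**Proposition 1.** Suppose Assumption 1 holds, $\varepsilon$ is sufficiently small in terms of $\alpha$, $L\le(1-5\varepsilon)N$ and $\liminf J/h>0$. Then whp every initial labeling in Algorithm 1 misclassifies $o(n)$ nodes.

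**Theorem 1.** Suppose Assumption 1 holds and let $\eta>0$. If $\varepsilon$ is sufficiently small in terms of $\eta$, $\alpha$ and $C_0$, then Algorithm 1 satisfies

$$\inf_{\Theta(S,v)}P\big(\operatorname{mis}(\hat g,g)\le ne^{-J+\eta h}\big)\to1 .$$

The algorithm is not given $\alpha$, $S$, $v$ or $\Sigma$.

**Proposition 2.** Suppose Assumption 1 holds. If $L$ is bounded, or if $nL^*\min_{k\ne l}v^{\mathrm T}\Lambda_{kl}v\to\infty$, then the conclusion of Theorem 1 holds for a polynomial-time estimator.

Thus an arbitrarily slowly diverging variance signal makes the whole exponent, including its mean term, attainable in polynomial time. In view of Ref. [8], we do not expect this for all parameters.

### 4.2 Optimality of the error exponent

The lower bound places a few nodes halfway between two communities and shows that the change cannot be detected.

Fix $k\ne l$. For a set $\mathcal I$ of nodes in these two communities, let $P_{g,\mathcal I}$ be a law for the data that does not depend on the labels in $\mathcal I$. The actual law given $g$ is $P_{g,\varnothing}$. Call a node $i$ *eligible* if $g(i)\in\{k,l\}$ and $i\notin\mathcal I$. Call $g$ *typical* if every community $m$ has size within $n^{2/3}$ of $n\alpha_m$.

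**Lemma 2.** Let $h\to\infty$ and $0\le\tilde J=O(h)$. Suppose that, for each fixed $r$, the following conditions hold uniformly over typical $g$, sets with $|\mathcal I|\le r$, and distinct eligible nodes $i,j$.

(a) There is an event $\mathcal G=\mathcal G(g,\mathcal I)$ with $P_{g,\mathcal I\cup\{i\}}(\mathcal G)\to1$.

(b) There are probability laws indexed by $(\lambda,\lambda')\in[0,2]^2$ that equal $P_{g,\mathcal I\cup\{i\}}$ at $(1,0)$ and $P_{g,\mathcal I\cup\{j\}}$ at $(0,1)$. For some random variables $\xi,\xi'$, their log-densities relative to $P_{g,\mathcal I}$ satisfy, uniformly on $\mathcal G$,

$$\ell(\lambda,\lambda')=\lambda\xi+\lambda'\xi'-(\lambda^2+\lambda'^2)\tilde J+o(1). \tag{6}$$

If $\eta>0$ and $\tilde J+2\eta h\le\log n$, then every estimator satisfies $P(\operatorname{mis}(\hat g,g)\le ne^{-\tilde J-2\eta h})\to0$.

When $L$ is at least of order $N$, we apply Lemma 2 to a prior under which each layer contains a very large random combination of the earlier layers. Only its component orthogonal to those layers remains informative.

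**Theorem 2.** Suppose Assumption 1 holds, $\eta>0$ and $J+\eta h\le\log n$. Every estimator, even one that knows $\alpha$, $S$ and $v$, satisfies

$$\inf_{\Theta(S,v)}P\big(\operatorname{mis}(\hat g,g)\le ne^{-J-\eta h}\big)\to0 .$$

If $L=o(N)$, this remains true when $\Sigma$ is any prescribed, known matrix.

The last assertion shows that learning the dependence costs nothing in the exponent when $L=o(n^2)$. Taking $\eta$ small in Theorems 1 and 2 gives the threshold.

**Corollary 1.** Suppose Assumption 1 holds with $h=\log n$. If $\liminf J/\log n>1$, exact recovery is achieved whp, uniformly over $\Theta(S,v)$. If $\limsup J/\log n<1$, the worst-case probability of exact recovery tends to zero for every estimator.

### 4.3 The cost of affine invariance

Call an estimator *affine invariant* if it is unchanged when every $a_{ij}$ is replaced by $Ta_{ij}+m$, for any invertible $T$ and any vector $m$. Randomization independent of the data is allowed.

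After reparametrization, such a map changes the log-likelihood of (2), and the variational lower bound used in Ref. [1], only by a constant. Maximum likelihood and the variational estimator with unrestricted $\Sigma$ are therefore affine invariant, provided that ties and nonexistence are handled by a fixed rule. The same holds for variational EM started from random memberships.

**Theorem 3.** Suppose Assumption 1 holds and let $\eta>0$. The following statements hold at every parameter in $\Theta(S,v)$.

(a) Some affine invariant estimator has $\operatorname{mis}(\hat g,g)\le ne^{-J^\circ+\eta h}$ whp.

(b) If $J^\circ+\eta h\le\log n$, every affine invariant estimator has $\operatorname{mis}(\hat g,g)>ne^{-J^\circ-\eta h}$ whp.

Since $L^*-L^\circ=N\min(\gamma,1)^3/3$, the loss comes entirely from the block variances. We do not claim that variational EM attains $J^\circ$.

## 5 Examples

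Both examples are calculations from (3) for the symmetric model of Section 1, with $h=\log n$. In that model $J$ is the left side of (1).

**Example 1.** Let $v=0$. If $L=o(n\log n)$, the threshold is $s\sim2\log n/n$, as for known parameters. If $n\log n\ll L$ and $\limsup\gamma<1$, it becomes

$$s\sim\sqrt{\frac{2\gamma\log n}{(1-\gamma)n}} .$$

**Example 2.** Let $s=0$ and $v^2=x\log n/n^3$ for a constant $x$. Table 1 lists the critical values of $x$. When $L\ge N$, Algorithm 1 achieves exact recovery for $x>24$, whereas affine invariant estimators fail for every $x$. An invariant estimator applied to any fixed subset of the layers still fails for $x<32$, because $L^\circ\le N/4$.

**Table 1.** Effective numbers of layers and exact recovery thresholds in Example 2.

| $\gamma$ | $L^*/N$ | $L^\circ/N$ | Critical $x$, all estimators | Critical $x$, invariant estimators |
|---|---|---|---|---|
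| $1/4$ | $37/192$ | $3/16$ | 41.5 | 42.7 |
| $1/2$ | $7/24$ | $1/4$ | 27.4 | 32 |
| $3/4$ | $21/64$ | $3/16$ | 24.4 | 42.7 |
| $\ge1$ | $1/3$ | $0$ | 24 | $\infty$ |

## 6 Conclusions

For Model (2) under Assumption 1, formula (3) gives the minimax error exponent for any number of layers. On the exact recovery scale, estimating the block means starts to matter at $L\asymp n\log n$. Estimating the dependence starts to matter at $L\asymp n^2$, and from that point invariant methods can be strictly suboptimal.

The results require Gaussian weights and block covariances that are proportional to one matrix. The least favorable matrices in our proof are very ill conditioned, so structural knowledge about $\Sigma$ may lower the threshold when $L\gtrsim n^2$. We do not treat signals larger than Assumption 1 allows, the boundary case $J/\log n\to1$, or polynomial-time recovery outside Proposition 2.

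## Appendix

By passing to subsequences, we assume that $\gamma$ and $\gamma/\rho$ converge in $[0,\infty]$. Implicit constants may depend on these limits and on $\alpha$, $C_0$, $\eta$ and $\varepsilon$. The constant $C_1$ may change from line to line but depends only on $\alpha$ and $C_0$. For $\gamma\le1$ we have

$$\tau^2/(\tau+\gamma)\asymp\rho,\qquad \tau+\gamma\le2(\rho+\gamma). \tag{A1}$$

We use the following standard facts [19–21].

* The singular values of an $m\times t$ standard Gaussian matrix with $t\le m$ lie within $\sqrt t+x$ of $\sqrt m$, with probability at least $1-2e^{-cx^2}$.
* A 1-Lipschitz function of a uniform unit vector in $\mathbb R^m$ deviates from its mean by more than $x$ with probability at most $2e^{-cmx^2}$.
* A centered polynomial of degree two in Gaussian variables has subexponential norm at most a constant times its standard deviation. Bernstein's inequality therefore applies to independent sums of such polynomials.
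* Let $\mathcal W$ be a $t\times t$ standard Wishart matrix with $m$ degrees of freedom. For a unit vector $y$, $1/(y^{\mathrm T}\mathcal W^{-1}y)\sim\chi^2_{m-t+1}$. If $u=1-t/m$ is bounded away from zero, then $m\operatorname{tr}\mathcal W^{-1}=t/u+o_P(m)$ and $m^2\operatorname{tr}\mathcal W^{-2}=t/u^3+o_P(m)$.

**Proof of Lemma 1.** Note that $\gamma_M\le1-2\varepsilon$. Let $A$ be the centered $M\times L$ training matrix, so that $V=A^{\mathrm T}A$, and let $\mu$ be the matrix with columns $\mu_b$.

Let $\Pi_0$ be the projection onto $\mathbf 1^\perp$, let $D$ be the diagonal matrix of edge variances, and let $X$ be the centered matrix of true block indicators. Then $A=X\mu^{\mathrm T}+\Pi_0D^{1/2}G_0$ with $G_0$ standard Gaussian. Put $G=\Pi_0G_0$ and $\Xi=\Pi_0(D^{1/2}-I)\Pi_0$. We obtain

$$A=G+E+E',\qquad E=X\mu^{\mathrm T}+\Xi G,\qquad E'=\Pi_0(D^{1/2}-I)(I-\Pi_0)G_0 .$$

Here $\|X\|\le\sqrt M$, $\|\Xi\|=O(\sqrt{\rho/L})$ and $\|E'\|=O_P(\sqrt\rho)$. Whp all singular values of $G$ are of order $\sqrt M$, and $\|E\|=O(\sqrt{M\tau})$.

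*Part (a).* These bounds give $\|H\|=O(1)$. They also show that replacing $A$ by $G$ changes $H$ by $o(1)$ in operator norm. If $\gamma\to0$, then $H=I+o(1)$ and the claim follows. Otherwise $L\asymp M$, and we may take $V=G^{\mathrm T}G$.

For $t<t'$, the leading $t\times t$ block of $V_{t'}^{-1}$ is

$$V_t^{-1}+V_t^{-1/2}ZR^{-1}Z^{\mathrm T}V_t^{-1/2}.$$

Here $Z$ is standard Gaussian, the Schur complement $R$ is Wishart of dimension $t'-t$ with $M-1-t$ degrees of freedom, and $V_t,Z,R$ are independent. Given $V_t$ and $R$, the variable $M^2\operatorname{tr}(V_t^{-2}ZR^{-1}Z^{\mathrm T})$ has mean $M^2\operatorname{tr}V_t^{-2}\operatorname{tr}R^{-1}$ and variance $O_P(1)$. Since $1+\operatorname{tr}R^{-1}=u_t/u_{t'}+o_P(1)$, we get for $t\le t'$

$$\operatorname{tr}V_t^{-1}=\frac{1-u_t}{u_t}+o_P(1),\qquad M\operatorname{tr}(V_t^{-1}V_{t'}^{-1})=\frac{1-u_t}{u_t^2u_{t'}}+o_P(1).$$

The errors are uniformly bounded on the event that $G$ is well conditioned, so their averages over $t,t'$ are also $o_P(1)$.

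Let $\chi$ be the measure with an atom of mass $u_L$ at $u_L$ and density $2$ on $[u_L,1]$. Up to $o_P(1)$,

$$\frac{\operatorname{tr}H}{M}=\int u(1-u)\,\chi(du),\qquad \frac{\operatorname{tr}H^2}{M}=\iint\{\min(u,u')-uu'\}\,\chi(du)\chi(du').$$

The double integral is the variance of $(2\omega-u_L)\mathbf 1\{\omega\ge u_L\}$ for $\omega$ uniform on $[0,1]$. Both integrals equal $(1-u_L^3)/3$, which proves (a).

*Part (b).* Write $G^+=(G^{\mathrm T}G)^{-1}G^{\mathrm T}$. Take any deterministic family of $e^{O(n)}$ unit vectors $x,x'\in\mathbf 1^\perp$ and $y,y'\in\mathbb R^L$. Whp, uniformly over the family,

$$\begin{aligned}
\sqrt M\,y^{\mathrm T}G^+x&=O(n^{-1/2}),& \sqrt M\,|G^+x|&=(1+o(1))\sqrt{\bar\gamma}+O(n^{-1/2}),\\
x^{\mathrm T}GG^+x'&=\gamma_Mx^{\mathrm T}x'+o(1),& My^{\mathrm T}(G^{\mathrm T}G)^{-1}y'&=\frac{y^{\mathrm T}y'}{1-\gamma_M}+o(1).
\end{aligned}\tag{A2}$$

For the first three estimates, condition on $G^{\mathrm T}G$ and use rotation invariance in $\mathbf 1^\perp$. They then follow from concentration on the sphere, polarization, $M\asymp n^2$, and $\operatorname{tr}(G^{\mathrm T}G)^{-1}=(1+o_P(1))\bar\gamma$. The last estimate follows from the chi-square law and polarization.

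Put $x=x_b=\sqrt M(\mathbf 1_b/M_b-\mathbf 1/M)$, which has bounded norm. Then $\varphi_b=\sqrt MA^+x$ and $\theta_b=\mu X^{\mathrm T}x/\sqrt M$. Expanding $A^+=(A^{\mathrm T}A)^{-1}A^{\mathrm T}$ around $G$ gives

$$\varphi_b=\sqrt M\{G^+x-G^+EG^+x+(G^{\mathrm T}G)^{-1}E^{\mathrm T}(I-GG^+)x\}+O(\tau).$$

The remainder includes the effect of $E'$.

Take the inner product with $\mu_{b'}$, whose norm is $O(\sqrt\tau)$, and apply (A2) to all $K^n$ labelings. The first term contributes $O(\sqrt{\tau/n})=o(\tau)$. The part $X\mu^{\mathrm T}$ of $E$ contributes $O(\tau/n)$ to the second term. Its contribution to the third term is

$$\{M\mu_{b'}^{\mathrm T}(G^{\mathrm T}G)^{-1}\mu\}\{X^{\mathrm T}(I-GG^+)x/\sqrt M\}=\mu_{b'}^{\mathrm T}\theta_b+o(\tau).$$

The part $\Xi G$ contributes in total

$$\sqrt M\mu_{b'}^{\mathrm T}G^+\Xi(x-2GG^+x)=O\big(\sqrt{\tau\rho/L}\,(\sqrt\gamma+n^{-1/2})\big)=o(\tau).$$

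This proves (b).

*Part (c).* We have $x_b^{\mathrm T}x_{b'}=\mathbf 1\{b=b'\}M/M_b-1$. If $\gamma$ is bounded below, use $\varphi_b=\sqrt MG^+x_b+O(\sqrt\tau)$, (A2) and polarization.

If $\gamma\to0$, then $\varphi_b=(I+o(1))A^{\mathrm T}x_b/\sqrt M$. The vector $A^{\mathrm T}x_b/\sqrt M$ is Gaussian with mean $\theta_b$ and covariance $(x_b^{\mathrm T}Dx_b/M)I$. Uniformly over labelings, its squared norm is whp within $O(\sqrt{(\tau+\gamma)/n}+1/n)=o(\tau+\gamma)$ of its mean. Applying the same argument to $x_b\pm x_{b'}$ proves (c). ∎

**Proof of Proposition 1.** We first record the moments of the scores on an edge outside the training set, conditionally on the training data. In block $b$, write $a=\mu_b+\sigma_b\zeta$ with $\zeta$ standard Gaussian. Whp $|\bar a|^2=O(\tau+\gamma)$, and we have $\sqrt{\tau(\tau+\gamma)/L}=O(\rho)$. Expanding (4) gives

$$Eq(a)=q_0+v_b\frac{\operatorname{tr}H}{\sqrt L}+O(\rho),\qquad \operatorname{Var}q(a)=\frac{2\operatorname{tr}H^2}{L}+o(1), \tag{A3}$$

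where $q_0$ does not depend on $b$. The part of $q$ that is linear in $\zeta$ has variance $O((\tau+\gamma)/L)=o(1)$. Each $f_b/\sqrt{\tau+\gamma}$ is affine in $\zeta$, with bounded variance by Lemma 1(c).

Bernstein's inequality and a union bound over labelings show that all validation averages of these normalized scores are within $O(n^{-1/2})=o(\sqrt\rho)$ of their means. By Hoeffding's inequality, the random split changes the proportions of true blocks within each candidate block by $o(1)$, again uniformly.

Define the bounded vectors

$$\psi_b=\big(\mu_b/\sqrt\tau,\ v_b\operatorname{tr}H/\sqrt{L\rho}\big).$$

Let $\psi$ assign to each edge the vector of its true block, and let $\Pi_c$ average over the blocks of $c$. Since $\sum_bw_b\psi_b=0$, Lemma 1(b), (A1) and (A3) give, uniformly in $c$,

$$Q(c)=\operatorname{ave}_e|(\Pi_c\psi)_e|^2+o(1).$$

The true labeling is admissible whp and satisfies $\Pi_g\psi=\psi$. Hence a maximizer satisfies $\|\psi-\Pi_c\psi\|_F^2=o(n^2)$.

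By (A1), $S^*\preceq O(\rho/\tau)S$. Also $L^*\le L=O(\operatorname{tr}H)$. Thus $\liminf J/h>0$ implies that $\sum_m\alpha_m|\psi_{km}-\psi_{lm}|^2$ is bounded below for all $k\ne l$. Regard $\psi$ and $\Pi_c\psi$ as square arrays, with their diagonals filled by the block values. Rows of $\psi$ from different communities then have squared distance at least a constant times $n$.

We finish with an elementary observation. Suppose the rows of one array depend only on $g(i)$, and rows from different communities are at distance at least $d$. Suppose the rows of a second array depend only on $c(i)$, and the squared Frobenius distance between the arrays is $o(nd^2)$. All but $o(n)$ rows then have error less than $d/2$. Among these rows, equal $c$-labels force equal true labels, and all $K$ true labels occur. Therefore $\operatorname{mis}(c,g)=o(n)$. ∎

**Proof of Theorem 1.** The claim is trivial when $J\le\eta h$, so assume $J>\eta h$.

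If Step 1 removes layers, then $(1-\gamma)_+\le5\varepsilon$ and the mean term of (3) is at most $C_1\varepsilon h$. The step also changes $L^*$ by at most $C_1\varepsilon N$. It replaces $S$ by a smaller positive semidefinite matrix, so Assumption 1 continues to hold with $2C_0$. At a cost of $C_1\varepsilon h$ in $J$, we may therefore assume $L\le(1-5\varepsilon)N$. Proposition 1 then applies.

Fix a fold $\mathcal F$. Condition on $g$ and on the subnetwork outside $\mathcal F$, including its random split, and work on the events of Lemma 1 and Proposition 1. Rename the labels of $c$ and $\hat c$ to match $g$ up to $o(n)$ errors. Then $\theta_b=\mu_b+o(\sqrt\tau)$.

The vectors $\Phi_{ij}$ are conditionally independent, and after centering they are uniformly subexponential. Denote their means by $\nu_{g(i)g(j)}$. By Lemma 1 and (A3), their covariances equal $\Omega+o(1)$ for one matrix $\Omega\succeq0$, and

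$$\nu_{km}-\nu_{lm}=\Big(\frac{Sd_m}{\sqrt{\tau+\gamma}},\ d_m^{\mathrm T}v\,\frac{\operatorname{tr}H}{\sqrt L}\Big)+o(\sqrt\rho),\qquad
\Omega\preceq\operatorname{diag}\Big(\frac{S+\bar\gamma W^{-1}}{\tau+\gamma},\ \frac{2\operatorname{tr}H^2}{L}\Big)+o(1)I. \tag{A4}$$

In particular, all differences of block means are $O(\sqrt\rho)$.

Let $n_m=(1-\varepsilon+o(1))n\alpha_m$ be the size of class $m$ of $c$. Put $\Omega_\varepsilon=\Omega+\varepsilon I$ and

$$\mathcal D_{kl}=\sum_mn_m(\nu_{lm}-\nu_{km})^{\mathrm T}\Omega_\varepsilon^{-1}(\nu_{lm}-\nu_{km}).$$

By (A1), (A4) and $I\preceq W^{-1}$, the quadratic form for class $m$ is at least

$$d_m^{\mathrm T}S\big[S+\{\bar\gamma+2\varepsilon(\rho+\gamma)\}W^{-1}\big]^{-1}Sd_m+\frac{(d_m^{\mathrm T}v)^2(\operatorname{tr}H)^2}{2\operatorname{tr}H^2+\varepsilon L}-o(\rho).$$

For each eigenvalue $s$ of $W^{1/2}SW^{1/2}$,

$$\frac{s^2}{s+\bar\gamma+2\varepsilon(\rho+\gamma)}\ge\frac{(1-\gamma_M)s^2}{(1+2\varepsilon)(s+\gamma_M)}-2\varepsilon\rho\ge\frac{(1-\gamma)s^2}{s+\gamma}-C_1\varepsilon\rho .$$

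The last step uses $\gamma\le\gamma_M\le\gamma/(1-3\varepsilon)$ and $s^2/(s+\gamma)\le C_1\rho$. Applying Lemma 1(a) to the variance part, we obtain

$$\mathcal D_{kl}/8\ge J_{kl}-C_1\varepsilon h. \tag{A5}$$

Whp $\hat\Omega=\Omega+o(1)$ and $\hat\nu_{km}=\nu_{km}+o(\sqrt\rho)$. For the second assertion, wrong labels cause a bias of $o(\sqrt\rho)$. The noise is $O(n^{-1/2})$ uniformly over all subsets of $\mathcal F$ of size of order $n$, by Bernstein's inequality. This uniformity covers the dependence of $\hat c$ on the $\Phi_{ij}$.

Let $Y_{im}=\sum_{j:c(j)=m}(\Phi_{ij}-E\Phi_{ij})$. Fix a large constant $C$. Call a node $i$ with $g(i)=k$ *bad* if $\max_m|Y_{im}|>C\sqrt{nh}$, or if for some $l\ne k$

$$\sum_m(\nu_{lm}-\nu_{km})^{\mathrm T}\Omega_\varepsilon^{-1}Y_{im}\ge\mathcal D_{kl}/2-\varepsilon h. \tag{A6}$$

When $\max_m|Y_{im}|\le C\sqrt{nh}$, half the difference between the criteria for $k$ and $l$ in Step 5 equals the left side of (A6) minus $\mathcal D_{kl}/2$, up to $o(h)$. So whp every misclassified node is bad.

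For large $C$, the first condition has probability at most $e^{-J}$. The left side of (A6) is a sum of independent centered terms with subexponential norm $O(\sqrt\rho)$ and total variance at most $\mathcal D_{kl}+o(h)$. Its log moment generating function at $1/2$ is therefore at most $\mathcal D_{kl}/8+o(h)$. By Chernoff's bound and (A5), a node is bad with probability at most $e^{-J+C_1\varepsilon h}$. Choose $C_1\varepsilon<\eta/2$, apply Markov's inequality, and sum over the folds. ∎

**Proof of Proposition 2.** The proof of Theorem 1 uses only that the initial labelings have $o(n)$ errors, so it suffices to replace the maximization of (5). We may assume $J>\eta h$.

On the validation edges, use the score $q$. If $L$ is bounded, also use the $L$ coordinates of $\sqrt MV^{-1/2}(a-\bar a)$. Center each score at its validation mean, divide it by $\varepsilon$, and form a symmetric matrix with zeros on all other pairs. Place these boundedly many matrices side by side.

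A matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt n)$ [22]. Apply this to the upper triangular parts of the score noise and of the centered sampling mask. Our matrix is then within $O_P(\sqrt n)$ in operator norm of the matrix of centered block means, which has rank at most $K$.

Consequently, the best rank-$K$ approximation has squared Frobenius error $O_P(n)$. The same bound holds after its rows are replaced by their centers from a constant-factor $K$-means approximation, which is computable in polynomial time [23].

Under either hypothesis, the squared distances between the rows of block means for different communities diverge. This follows from (A3) and, for bounded $L$, from $MV^{-1}=I+o(1)$ in standardized coordinates. The observation ending the proof of Proposition 1 gives $o(n)$ errors. ∎

**Proof of Lemma 2.** Fix a typical $g$ and a set $\mathcal I$, and take expectations under $P_{g,\mathcal I}$. Let $\mathcal L_i$ be the density of $P_{g,\mathcal I\cup\{i\}}$. Using (6) at $(1,1)$ and at $(1+x,0)$, for $0<x\le1$, we get

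$$E(\mathcal L_i\mathcal L_j\mathbf 1_{\mathcal G})\le1+o(1),\qquad E(\mathcal L_i^{1+x}\mathbf 1_{\mathcal G})\le(1+o(1))e^{x(1+x)\tilde J}.$$

Put $\bar{\mathcal L}_i=\mathcal L_i\mathbf 1\{\mathcal G,\ \mathcal L_i\le e^{\tilde J+\eta h}\}$. The second bound gives

$$1-E\bar{\mathcal L}_i\le o(1)+2e^{x^2\tilde J-x\eta h},$$

which tends to zero for a small fixed $x$.

There are order $n$ eligible nodes. The average of $\bar{\mathcal L}_i$ over them has mean $1-o(1)$, and its second moment is at most $1+o(1)+O(e^{\tilde J+\eta h}/n)=1+o(1)$. This has two consequences.

(i) The average of the laws $P_{g,\mathcal I\cup\{i\}}$ is within $o(1)$ of $P_{g,\mathcal I}$ in total variation.

(ii) For any data-dependent set $\mathcal E$ of at most $ne^{-\tilde J-2\eta h}$ nodes, the average of $P_{g,\mathcal I\cup\{i\}}(i\in\mathcal E)$ is at most $o(1)+O(e^{-\eta h})$.

Define a joint law $\mathbb Q_r$ as follows. Draw $g$, sample $i_1,\dots,i_r$ without replacement from communities $k$ and $l$, and draw the data from $P_{g,\{i_1,\dots,i_r\}}$. Let $\mathcal E$ be the misclassified set under a best permutation, with ties broken by a fixed rule. Let $\mathcal A$ be the event $|\mathcal E|\le ne^{-\tilde J-2\eta h}$.

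Applying (i) $r$ times gives $\mathbb Q_r(\mathcal A)=\mathbb Q_0(\mathcal A)+o(1)$. By (ii) and exchangeability, $\mathbb Q_r(\mathcal A,\ i_t\in\mathcal E)\to0$ for every $t\le r$.

Given the data and the sampled nodes, the labels of those nodes are independent, with probabilities proportional to $\alpha_k$ and $\alpha_l$. A union bound over permutations therefore gives

$$\mathbb Q_0(\mathcal A)\le K!\Big\{\frac{\max(\alpha_k,\alpha_l)}{\alpha_k+\alpha_l}\Big\}^r+o(1).$$

Let $n\to\infty$ and then $r\to\infty$. A randomized estimator is covered by including its independent seed in the data. ∎

**Proof of Theorem 2.** Let $(k,l)$ attain the minimum in (3), and write $\Lambda=\Lambda_{kl}$. We construct experiments satisfying the conditions of Lemma 2 with $\tilde J\le J+\eta h/3$. The lemma is then applied with $\eta/3$.

Let $U$ be the matrix of block indicators of the $N$ edges, averaged over independent fair choices of $k$ or $l$ for the nodes in $\mathcal I$. Put $D=I+\operatorname{diag}(Uv)$. Given a matrix $\delta$ whose columns in $\mathbb R^L$ are block means, consider

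$$Y=U\delta^{\mathrm T}+D^{1/2}G, \tag{A7}$$

where $G$ is an $N\times L$ standard Gaussian matrix. For $\mathcal I=\varnothing$, this is Model (2) with $\Sigma=I$.

Adding $i$ to $\mathcal I$ changes $U$ to $U+F_i$. The matrix $F_i$ is supported on the edges at $i$, and its row for $\{i,j\}$ is $\pm d_{g(j)}^{\mathrm T}/2$ when $j\notin\mathcal I$. Hence, for typical $g$,

$$U^{\mathrm T}U=N\{W+O(n^{-1/3})\},\qquad U^{\mathrm T}F_i=O(n),\qquad F_i^{\mathrm T}F_j=\mathbf 1\{i=j\}\frac n4\Lambda+O(n^{2/3}). \tag{A8}$$

*Case 1: $\gamma/\rho\to0$.* Fix $\delta$ with $\delta^{\mathrm T}\delta=S$. Here $\|S\|=O(\rho)$. The rows of $Y$ are independent members of the exponential family with statistic $(y,-|y|^2/2)$. Define the laws in Lemma 2 by adding $\lambda$ times the change in natural parameters caused by $i$, and $\lambda'$ times the change caused by $j$.

Under $\mathcal N(m,\sigma^2I)$, the variable $z^{\mathrm T}y-z_0|y|^2/2$ has variance $\sigma^2|z-z_0m|^2+L\sigma^4z_0^2/2$. Put $F=\lambda F_i+\lambda'F_j$. Taylor's formula for the log-partition functions of the at most $2n$ affected edges gives

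$$\ell(\lambda,\lambda')=\text{linear}-\frac12\operatorname{tr}(SF^{\mathrm T}F)-\frac L4|Fv|^2+O(n\rho^{3/2}).$$

By (A8), condition (6) holds on the whole sample space with

$$\tilde J=\frac n8\operatorname{tr}(S\Lambda)+\frac{nL}{16}v^{\mathrm T}\Lambda v .$$

This equals $J+o(h)$, because $\|S-S^*\|=O(\gamma)=o(\rho)$ and $L^*\sim L$.

*Random means.* In the remaining cases $\gamma/\rho$ is bounded below, so $\tau/\gamma=O(1)$. Choose positive weights $\kappa_t=O(1/L)$ with $\sum_{t\le L}\kappa_t=1$. Let $\delta=ZS^{1/2}$, where the rows of $Z$ are independent $\mathcal N(0,\kappa_tI)$.

It suffices to prove the lower bound under this prior. Indeed, $Z^{\mathrm T}Z=I+O_P(L^{-1/2})$. The matrix $\delta^*=Z(Z^{\mathrm T}Z)^{-1/2}S^{1/2}$ has Gram matrix exactly $S$, and its columns have weighted mean zero. Moreover,

$$N\|\delta-\delta^*\|^2=O_P(\tau/\gamma)=O_P(1).$$

For every event $\mathcal A$, the Cauchy–Schwarz inequality gives

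$$P_{\delta^*}(\mathcal A)\le P_\delta(\mathcal A)^{1/2}\exp(N\|\delta-\delta^*\|^2). \tag{A9}$$

So if the prior average of the success probability tends to zero, it also tends to zero along some sequence in $\Theta(S,v)$. This remains valid when the layers are mixed by an independent random invertible matrix.

After integrating out $\delta$, the columns $y_t$ of $Y$ are independent $\mathcal N(0,C_t)$, with $C_t=D+\kappa_tUSU^{\mathrm T}$. Adding $i$ to $\mathcal I$ changes $C_t$ by

$$\Delta_{it}=\operatorname{diag}(F_iv)+\kappa_t(F_iSU^{\mathrm T}+USF_i^{\mathrm T}+F_iSF_i^{\mathrm T}).$$

Put $L_0=\min(L,N)$. Assumption 1 gives $\|\Delta_{it}\|_F^2=O(h/L_0)$. With $\bar R_t=(I+\kappa_tUSU^{\mathrm T})^{-1}$, we claim that

$$\operatorname{tr}(\bar R_t\Delta_{it}\bar R_t\Delta_{jt})=\mathbf 1\{i=j\}\frac n4\Big[v^{\mathrm T}\Lambda v+2\kappa_t^2\operatorname{tr}\{\Lambda S(W^{-1}/N+\kappa_tS)^{-1}S\}\Big]+O\Big(\frac{n^{-1/3}h}{L_0}\Big). \tag{A10}$$

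To see this, project $F_i$ onto the orthogonal complement of the range of $U$, compress $\operatorname{diag}(F_iv)$ to that complement, and drop $F_iSF_i^{\mathrm T}$. By (A8) and the support of $F_i$, these operations change $\Delta_{it}$ by $O(n^{-1/2}\sqrt{h/L_0})$ in Frobenius norm. Since $\bar R_t$ is the identity on the complement, the trace equals, within the stated error,

$$v^{\mathrm T}F_i^{\mathrm T}F_jv+2\kappa_t^2\operatorname{tr}(F_i^{\mathrm T}F_j\,SU^{\mathrm T}\bar R_tUS).$$

Now use $U^{\mathrm T}\bar R_tU=\{(U^{\mathrm T}U)^{-1}+\kappa_tS\}^{-1}$ and (A8).

In the next two cases we observe $P_ty_t$ for $t\le L_0$, where $P_t$ is an orthogonal projection determined by the earlier observations. The conditional precision matrix on the range of $P_t$ is $R_t=(P_tC_tP_t)^+$. Define the laws in Lemma 2 sequentially, by adding to $R_t$ the changes caused by $i$ and $j$ with coefficients $\lambda$ and $\lambda'$. These matrices are positive definite on the range of $P_t$ for large $n$.

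In the log-density, only the log-determinants are nonlinear in $(\lambda,\lambda')$. Expanding them gives

$$\ell(\lambda,\lambda')=\text{linear}-\frac14\sum_{t\le L_0}\operatorname{tr}\big[\{R_t(\lambda\Delta_{it}+\lambda'\Delta_{jt})\}^2\big]+O(h^{3/2}L_0^{-1/2}). \tag{A11}$$

The remainder tends to zero because $L_0$ is at least of order $nh$.

*Case 2: $\gamma\to0$ and $\gamma/\rho$ is bounded below.* Take $\kappa_t=1/L$ and $P_t=I$. Then $R_t=\bar R_t+O(\sqrt\rho)$. By (A10) and (A11), condition (6) holds on the whole sample space with

$$\tilde J=\frac n8\operatorname{tr}\{\Lambda S(S+\gamma W^{-1})^{-1}S\}+\frac{nL}{16}v^{\mathrm T}\Lambda v=J+o(h).$$

Cases 1 and 2 use $\Sigma=I$. Multiplying the weight vectors by a prescribed $\Sigma^{1/2}$ proves the last assertion of the theorem.

*Case 3: $\gamma$ is bounded below.* Let $P_t$ be the projection onto the orthogonal complement of $y_1,\dots,y_{t-1}$. Generate the observed layers by

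$$A_t=y_t+\sum_{s<t}\beta_{ts}A_s,$$

where the coefficients $\beta_{ts}$ are independent $\mathcal N(0,B_t^2)$. Given the strictly lower triangular matrix $\beta$, this is Model (2) with $\Sigma=(I-\beta)^{-1}(I-\beta)^{-\mathrm T}$. Its mean Gram matrix is still $\delta^{\mathrm T}\delta$.

The vectors $A_1,\dots,A_{t-1}$ span the same space as $y_1,\dots,y_{t-1}$. Thus $y_t-P_ty_t=\sum_{s<t}z_sA_s$ for some finite random vector $z$ that does not depend on $B_t$. Replacing $y_t$ by $P_ty_t$ amounts to shifting row $t$ of $\beta$ by $z$. This costs at most $E\min(1,|z|/B_t)$ in total variation.

Choose $B_2,B_3,\dots$ successively so that each cost is at most $1/(nL)$. Jointly with $g$, the data are then within $1/n$ in total variation of a randomized function of $(P_ty_t)_{t\le L_0}$. It suffices to treat this reduced experiment.

Put $p_t=(1-(t-1)/N)_+$, and take $\kappa_t$ proportional to $(p_t+\varepsilon)^{-2}$ for a small fixed $\varepsilon$. Here $\|C_t-I\|=O(\sqrt\rho)$. Therefore $R_t=P_t+O(\sqrt\rho)$, and (A10) becomes

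$$\operatorname{tr}(\Delta_{it}\Delta_{jt})=\mathbf 1\{i=j\}\frac n4\{v^{\mathrm T}\Lambda v+2N\kappa_t^2\operatorname{tr}(\Lambda SWS)\}+O(n^{-1/3}h/L_0). \tag{A12}$$

Let $\Pi_{ij}$ project onto the span of the columns of $U$ and the coordinates of the edges at $i$ or $j$. This space has dimension $O(n)$ and contains the ranges of $\Delta_{it}$ and $\Delta_{jt}$. For a large constant $C$, let

$$\mathcal G=\big\{\|\Pi_{ij}(P_t-p_tI)\Pi_{ij}\|\le Cn^{-1/10}\ \text{for all }i,j\text{ and }t\le L_0+1\big\}.$$

We check that $\mathcal G$ holds whp under each of the laws in Lemma 2(a). First replace $Y$ by the matrix $G$ in (A7). The projections are then uniformly distributed. Concentration on the sphere and nets of size $e^{O(n)}$ give the required bound with $O(n^{-1/2})$.

On the first $L_0$ columns, $\|Y-G\|=O(\sqrt N\rho^{1/4})$ whp. For $t\le(1-n^{-1/10})N$, the first $t-1$ columns of $G$ have least singular value at least $n^{-1/10}\sqrt N/3$ whp. The projections for $Y$ and $G$ therefore differ by $O(n^{1/10}\rho^{1/4})=O(n^{-1/10})$. For larger $t$, we have $p_t=O(n^{-1/10})$, and the bound follows because $P_t$ decreases in $t$.

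On $\mathcal G$ we may replace $R_t$ by $p_tI$ in (A11), with total error $O(n^{-1/10}h)$. By (A12), condition (6) holds with

$$\tilde J=\frac n{16}\Big(\sum_tp_t^2\Big)v^{\mathrm T}\Lambda v+\frac n8\Big(N\sum_tp_t^2\kappa_t^2\Big)\operatorname{tr}(\Lambda SWS).$$

We have $\sum_tp_t^2=L^*+O(1)$ and

$$N\sum_tp_t^2\kappa_t^2\le\frac{N}{\sum_{t\le L_0}(p_t+\varepsilon)^{-2}}=\frac{\{(1-\gamma)_++\varepsilon\}(1+\varepsilon)}{\min(\gamma,1)}+o(1).$$

Since $\|S\|=o(\gamma)$, we also have $S^*=(1-\gamma)_+SWS/\gamma+o(\rho)$. Finally, $n\|S\|^2/\min(\gamma,1)\le C_1h$. Hence $\tilde J\le J+C_1\varepsilon h+o(h)$, and a small $\varepsilon$ completes the proof. ∎

**Proof of Theorem 3.** *Part (a).* If $L>(1-5\varepsilon)N$, then $J^\circ\le C_1\varepsilon h$, and a constant labeling suffices for small $\varepsilon$.

Otherwise run Algorithm 1 with $H=MV^{-1}$. All its scores are then affine invariant. As in Lemma 1,

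$$\|H\|=O(1),\qquad \operatorname{tr}H\sim\frac{L}{1-\gamma_M},\qquad \operatorname{tr}H^2\sim\frac{L}{(1-\gamma_M)^3}.$$

The proofs of Proposition 1 and Theorem 1 apply with $(\operatorname{tr}H)^2/\operatorname{tr}H^2\sim L(1-\gamma_M)$. They give the exponent $J^\circ$.

*Part (b).* The law of the loss of an invariant estimator is constant on $\Theta(S,v)$. If $\gamma\to0$, then $J^\circ=J+o(h)$ and Theorem 2 applies. If $L\ge N$, all data matrices of rank $N$ are related by invertible mixings of the layers. The estimator is then almost surely independent of the data, and Lemma 2 applies with $\tilde J=0=J^\circ$.

Suppose finally that $L<N$ and $\gamma$ is bounded below. Choose a pair $(k,l)$ attaining $J^\circ$, and use (A7) with random means and $\kappa_t=1/L$. The columns have a common covariance $C=I+O(\sqrt\rho)$, and the estimator depends only on their span. If $O$ is an orthonormal basis of this span, its density relative to the uniform law on $L$-dimensional subspaces is [24]

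$$\det(C)^{-L/2}\det(O^{\mathrm T}C^{-1}O)^{-N/2}.$$

Define the laws in Lemma 2 by adding the changes in $C^{-1}$ with coefficients $\lambda$ and $\lambda'$. Put $\Delta=\lambda\Delta_{i1}+\lambda'\Delta_{j1}$, so that $N\|\Delta\|_F^2=O(h)$. Expanding both log-determinants gives

$$\ell(\lambda,\lambda')=\text{linear}-\frac L4\operatorname{tr}\Delta^2+\frac N4\operatorname{tr}\{(OO^{\mathrm T}\Delta)^2\}+o(1).$$

Here $OO^{\mathrm T}=I-P_{L+1}$. Use the event $\mathcal G$ from Case 3 with $t=L+1$ only, which depends on the span alone and holds whp by the same argument. On this event the two quadratic terms sum to $-\frac14L(1-\gamma)\operatorname{tr}\Delta^2+o(1)$.

By (A12), condition (6) holds with

$$\tilde J=\frac{nL(1-\gamma)}{16}v^{\mathrm T}\Lambda v+\frac{n(1-\gamma)}{8\gamma}\operatorname{tr}(\Lambda SWS)=J^\circ+o(h).$$

Lemma 2 and (A9) give the conclusion at some parameter in $\Theta(S,v)$. By invariance, it holds at every such parameter. ∎
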